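# Markov Equivalence of Directed Cyclic Graphs Has No Efficient Normal Form Unless the Polynomial Hierarchy Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson (1996) computes in polynomial time a list of features that identifies the Markov equivalence class of a directed cyclic graph. He also observes that any cycle can be reversed without leaving the class. For acyclic graphs one can go further and compute a canonical *member* of each class. I show that this remains possible when every strongly connected component has at most two vertices. With three vertices it is impossible, unless coNP ⊆ NP/poly. Under the same assumption, every efficiently verifiable rule that retains a graph from each class must, for every $\varepsilon>0$ and infinitely many $n$, retain $2^{n^{2-\varepsilon}}$ mutually equivalent $n$-vertex graphs, no two related by cycle reversals. The exponent 2 is optimal. The reason is an unconditional universality theorem: up to cycle reversal, every nonempty solution set of a Boolean circuit is encoded by a Markov equivalence class. I also construct classes that cannot be traversed by cycle reversals and changes of $o(n^2)$ edges.

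## 1. INTRODUCTION

Markov equivalence of directed acyclic graphs (DAGs) can be tested efficiently (Verma and Pearl 1990). A canonical member of each class can be constructed (Dor and Tarsi 1992), and any two members are connected by single edge reversals within the class (Chickering 1995). These results allow a search procedure to treat each statistical model once, while still working with a graph that has a causal reading.

For directed cyclic graphs, Richardson (1996, 1997) supplied the test. His Cyclic Classification Algorithm takes time $O(n^9)$, which Claassen and Mooij (2023) reduced to $O(n^5)$. Neither algorithm outputs a member of the class. Richardson also supplied a transformation, the reversal of a cycle, which Jahn, Eberhardt and Schulman (2025) used to show that most cyclic graphs have exponentially large classes. Transformations have been studied for finer equivalence relations by Ghassami *et al.* (2020) and Johnson and Semnani (2025). I know of no earlier result on the complexity of choosing representatives of cyclic Markov equivalence classes.

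This paper asks whether Richardson's list of features can be replaced by a graph. The redundancy due to cycle reversal is easy to remove. We show that, in the worst case, almost no other redundancy can be removed unless the polynomial hierarchy collapses. The lower bounds are stated in §3, and the algorithm for components of two vertices in §4. Proofs are in the Appendix.

## 2. DIRECTED CYCLIC GRAPHS

Graphs have labelled vertices and are given by adjacency matrices. There are no self-loops, but $a\to b$ and $b\to a$ may both be present. The *family* $\mathrm{fa}(v)$ consists of $v$ and its parents. We write $\mathrm{An}(S)$ for the ancestors of $S$, including $S$ itself.

**Definition:** Component, Input

A *component* is a strongly connected component. It is a *feedback component* if it has at least two vertices. Its *inputs* are the vertices outside it that have a child in it.

### 2.1 MARKOV EQUIVALENCE

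**Definition:** Linked, Adjacent

The moral graph $M_G(S)$ is the undirected graph on $\mathrm{An}(S)$ in which two vertices are *linked* if both lie in $\mathrm{fa}(v)$ for some $v\in\mathrm{An}(S)$. Vertices $a,b$ are *adjacent* if they are linked in $M_G(\{a,b\})$.

Thus adjacent vertices are joined by an edge, or have a common child that is an ancestor of one of them. These are Richardson's real and virtual adjacencies.

Disjoint sets $X,Y$ are d-separated given $Z$ exactly when $Z$ separates them in $M_G(X\cup Y\cup Z)$ (Lauritzen *et al.* 1990; Spirtes 1995 for cyclic graphs). Graphs on the same vertices are *Markov equivalent*, written $G\sim G'$, if they have the same d-separations. The *class* of $G$ consists of all directed graphs equivalent to it.

### 2.2 CYCLE REVERSAL

**Definition:** Reversal, Orbit

To *reverse* a cycle $v_1\to\dots\to v_l\to v_1$, give each $v_i$ the former family of $v_{i+1}$, with indices taken modulo $l$. The *orbit* of $G$ is the set of graphs obtainable from it by reversals.

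Every class is a union of orbits. Two graphs share an orbit exactly when they have the same multiset of families (Lemma 3). We can therefore select one graph from each orbit in polynomial time: sort the families, and use a fixed bipartite matching algorithm to give each vertex a family containing it.

## 3. REPRESENTING AN EQUIVALENCE CLASS

**Definition:** Canonical Form, Normal Form

Let $\mathcal G$ be a set of graphs recognizable in polynomial time.

- A *canonical form* for $\mathcal G$ is a polynomial-time map that sends each $G\in\mathcal G$ to an equivalent graph, and sends equivalent members of $\mathcal G$ to the same graph.
- A *normal form* for $\mathcal G$ is a set $\mathcal R$ of graphs, with membership in NP, that meets the class of every $G\in\mathcal G$.

The second notion is much weaker, since it does not require uniqueness or an efficient way of finding a representative. The range of any polynomial-time, equivalence-preserving simplification procedure is a normal form. The range of a canonical form is a normal form that meets each class at most once.

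### 3.1 THE ACYCLIC CASE

Two DAGs are equivalent exactly when they have the same skeleton and the same unshielded colliders (Verma and Pearl 1990). We use two further results.

**Extension Theorem** (Dor and Tarsi 1992). If a partially directed graph can be oriented to a DAG without creating new unshielded colliders, such an orientation can be found in polynomial time.

**Transformation Theorem** (Chickering 1995). Call $u\to v$ *covered* if the parents of $v$ are exactly $\mathrm{fa}(u)$. A DAG can be turned into any equivalent DAG by reversing, once each, the edges on which they differ, each edge being covered when it is reversed.

Applied to the skeleton and unshielded colliders, the first theorem gives a canonical form for DAGs.

### 3.2 THE CYCLIC CASE: UNIVERSALITY

Consider three variables, each a parent of the other two. An outside cause of one is adjacent to all three, so adjacency does not reveal its point of entry. For two outside causes, d-separation can reveal whether they share a point of entry. Even this is hidden if they already have a common child upstream. Choosing points of entry is therefore a colouring problem, in which we may decide which pairs are constrained.

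Our circuits consist of two-input NAND gates. The *wires* are the input variables and the outputs of gates. Some wires are designated as outputs of the circuit.

**Universality Theorem.** Let $C_1,\dots,C_T$ be circuits with at most $s$ wires each, where $T=t^2$. From the circuits and a tuple $x=(x_1,\dots,x_T)$ of arguments, one can construct in polynomial time a graph $G(x)$, on $n$ vertices that depend only on the circuits, such that:

1. The map from $y$ to the orbit of $G(y)$ is a bijection from $\{y: C_i(y_i)=C_i(x_i)\text{ for all }i\}$ onto the orbits in the class of $G(x)$.
2. Given the circuits and any member of the orbit of $G(y)$, one can recover $y$ in polynomial time.

Either of the following can be arranged:

**(I)** All components have at most three vertices, and $n=O(ts^2\log 2t)$. If $T=1$, exactly three vertices lie on cycles and each orbit has six members.

**(II)** All degrees are at most an absolute constant $d_0$, and $n=O(Ts)$.

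### 3.3 THE LOWER BOUND FOR NORMAL FORMS

The assumption in the next theorem holds unless the polynomial hierarchy collapses to its third level (Yap 1983).

**Normal Form Theorem.** Assume coNP ⊄ NP/poly. Let $\mathcal G$ and $\alpha$ be one of the following:

- the graphs whose components have at most three vertices, with $\alpha=2$;
- the graphs of degree at most $d_0$, with $\alpha=1$.

Let $\mathcal R$ be a normal form for $\mathcal G$, and let $0<\varepsilon<1$ and $c>0$. For infinitely many $n$ there is an $n$-vertex graph in $\mathcal G$ whose class has at least $2^{n^{\alpha-\varepsilon}}$ orbits, of which $\mathcal R$ meets a fraction at least $1-n^{-c}$. In particular, $\mathcal G$ has no canonical form.

Both values of $\alpha$ are optimal. There are fewer than $2^{n^2}$ graphs in all. In a graph of degree $d$, each vertex is adjacent to at most $d^2$ others. Equivalent graphs have the same adjacencies, so its class has at most $2^{d^2n}$ members.

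We can also say exactly how hard it is to obtain a canonical form. Blass and Gurevich (1984) and Fortnow and Grochow (2011) study whether efficient complete invariants always yield efficient canonical forms. For strings of equal length, Markov equivalence is a hardest case.

**Corollary 1.** The following are equivalent:

(a) Directed graphs have a canonical form.

(b) Graphs with exactly three vertices on cycles have a canonical form.

(c) For every polynomial-time function $f$, the equivalence relation "$|x|=|y|$ and $f(x)=f(y)$" has a polynomial-time canonical form.

### 3.4 CONTRAST WITH THE ACYCLIC CASE: TRANSFORMATIONS

One might hope to extend Chickering's theorem by adding further moves to cycle reversal. The next two results limit this.

**Corollary 2.** Deciding whether the class of a graph has more than one orbit is NP-complete, even when only three vertices lie on cycles. Unless P = NP, no polynomial-time procedure lists equivalent "neighbours" of each graph in such a way that every member of a class is reachable from every other.

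**Gap Theorem.** For each even $k\ge4$ there is a class on $9k+2$ vertices with exactly two orbits, such that every graph in one orbit differs from every graph in the other in at least $k^2$ edges.

The Gap Theorem needs no complexity assumption, and its quadratic order is the largest possible.

## 4. THE CANONICAL FORM ALGORITHM

The number three in the Normal Form Theorem cannot be lowered.

**Two-Vertex Theorem.** Graphs whose components have at most two vertices have a canonical form, whose values are graphs of the same kind.

**Definition:** Tested Pair

Let $K$ be a feedback component with input set $I$. Two inputs form a *tested pair* for $K$ if they are not linked in $M_G(I)$.

A tested pair is linked in $M_G(I\cup K)$ exactly when it has a common child in $K$.

To *open* a component $\{x,y\}$ with $x<y$ and inputs $I$, give $x$ the parents $I$ and give $y$ the parents $I\cup\{x\}$.

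**Input:** A graph $G$ whose components have at most two vertices.

**Output:** A canonical equivalent graph.

**A)** While some feedback component $K$ has all its inputs pairwise linked in $M_G(K)$, open it.

**B)** Form a DAG $\Delta$ by opening all remaining feedback components in a copy of $G$.

**C)** Erase the direction of every edge of $\Delta$ that neither belongs to an unshielded collider nor touches a feedback component of $G$. Apply the Dor–Tarsi algorithm, breaking ties by vertex labels, to obtain a DAG $\Delta^*$.

**D)** In $G$, give each vertex outside the feedback components its parents from $\Delta^*$.

**E)** For each feedback component $K$, give every input a nonempty set of children in $K$, so that the same tested pairs as before have a common child in $K$. Use the lexicographically first such assignment, which can be found by 2-SAT. Output the result.

## 5. APPENDIX

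### 5.1 BASIC LEMMAS

**Lemma 1.** Let $G\sim G'$, and let $a,b\in S$ be distinct.

(a) They are linked in $M_G(S)$ if and only if they are linked in $M_{G'}(S)$. In particular, $G$ and $G'$ have the same adjacencies.

(b) If they are not linked there and $v$ is adjacent to both, then $v\in\mathrm{An}_G(S)$ if and only if $v\in\mathrm{An}_{G'}(S)$.

*Proof.* Suppose $a,b$ are not linked in $M_G(S)$. Then $Z=\mathrm{An}_G(S)\setminus\{a,b\}$ d-separates them in $G$, and hence in $G'$. Since $M_{G'}(S)$ is a subgraph of $M_{G'}(Z\cup\{a,b\})$, every path from $a$ to $b$ in $M_{G'}(S)$ meets $Z$. So $a,b$ are not linked there. If $v\in\mathrm{An}_{G'}(S)$ is adjacent to both, then $a,v,b$ is such a path, so $v\in Z$. The converses follow by symmetry. ∎

**Lemma 2.** Suppose $K$ is a component of both $G$ and $G'$, with the same inputs. If all vertices outside $K$ have the same parents in both graphs, and $M_G(K)=M_{G'}(K)$, then $G\sim G'$.

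*Proof.* The ancestor relations agree. If $\mathrm{An}(S)$ misses $K$, the two moral graphs of $S$ are built from the same families. Otherwise each is the union of $M(K)$ with the cliques on the families of the vertices in $\mathrm{An}(S)\setminus K$. ∎

The next lemma is known; see Richardson (1996), Lacerda *et al.* (2008) and Jahn *et al.* (2025).

**Lemma 3.** Reversal preserves Markov equivalence. Two graphs share an orbit if and only if they have the same multiset of families.

*Proof.* After a reversal the vertices of the cycle still form a cycle. Every edge entering that vertex set still enters it, from the same tail. Thus components and their inputs are unchanged, and the families within one component are permuted. Lemma 2 applies.

Conversely, suppose $\mathrm{fa}_G(v)=\mathrm{fa}_{G'}(\pi(v))$ for a permutation $\pi$. Then $v=\pi(v)$ or $v\to\pi(v)$ in $G'$. The nontrivial cycles of $\pi$ are therefore disjoint directed cycles of $G'$, and reversing them gives $G$. ∎

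**Lemma 4.** If $x\ne y$ and $\mathrm{fa}(x)=\mathrm{fa}(y)$ in $G$, deleting $y\to x$ gives an equivalent graph $G'$. Consequently, reversing a covered edge preserves equivalence in any directed graph.

*Proof.* Let $A=\mathrm{An}_{G'}(S)$. If $x\notin A$ or $y\in A$, then $M_G(S)=M_{G'}(S)$. Otherwise $M_G(S)$ arises from $M_{G'}(S)$ by adding the vertex $y\notin S$ and linking it to the clique $\mathrm{fa}_{G'}(x)$. A path through $y$ can bypass it, so no separation among subsets of $S$ changes.

To reverse a covered edge $u\to v$, first add $v\to u$ and then delete $u\to v$. ∎

### 5.2 THE CLASS OF A MARKED GRAPH

For a feedback component $K$ with inputs $I$, write $\sigma(a)$ for the set of children in $K$ of $a\in I$. For $j\in K$, write $F_j=\mathrm{fa}(j)\cap K$.

**Definition:** Marked Graph

Let $D$ be the set of vertices lying on no cycle. The graph is *marked* if:

(i) No edge leaves a feedback component.

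(ii) Every edge within $D$ belongs to an unshielded collider.

(iii) For every feedback component $K$ and $j\in K$ there is an input $p_j$, its *marker*, with $\sigma(p_j)=\{j\}$. Any two markers of $K$ form a tested pair.

**Definition:** Rewiring

A *rewiring* of $K$ replaces the sets $\sigma(a)$, for $a\in I$, by sets $\tau(a)\subseteq K$ such that:

(R1) $\tau(p_j)=\{j\}$ for each marker.

(R2) $\bigcup_{j\in\tau(a)}F_j=\bigcup_{j\in\sigma(a)}F_j$ for each input $a$.

(R3) For each tested pair $a,b$, the sets $\tau(a),\tau(b)$ intersect if and only if $\sigma(a),\sigma(b)$ do.

**Rewiring Theorem.** Let $G$ be marked. The graphs obtained by choosing one rewiring for each feedback component are equivalent to $G$. Every orbit in the class of $G$ contains exactly one of them.

*Proof.* A rewiring preserves the inputs of $K$, since (R2) makes each $\tau(a)$ nonempty. It also preserves $M(K)$. Links within $K$ come from the sets $F_j$, and links between $I$ and $K$ are preserved by (R2). Links within $I$ are preserved by (R3), because untested pairs are already linked in $M(I)$. Lemma 2 therefore applies to one component at a time.

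After rewiring, the only family that meets $K$ and contains $p_j$ is $F_j\cup\{a:j\in\tau(a)\}$. So the multiset of families determines the rewirings, and different choices lie in different orbits.

Now let $G'\sim G$. We show that its orbit contains a rewired graph.

*Edges at the boundary of $K$.* Each $j\in K$ has a child $i\in K$ in $G$, and is therefore adjacent to both $p_j$ and $p_i$. Lemma 1(b) with $S=I$ gives $j\notin\mathrm{An}_{G'}(I)$. By (i), the only vertices outside $K$ adjacent to a vertex of $K$ are its inputs. Hence in $G'$ no edge leaves $K$, and every edge entering $K$ comes from $I$. It follows that $D$ is closed under taking parents in both graphs.

*Edges within $D$.* A virtual adjacency puts one of its ends on a cycle. So adjacent vertices of $D$ are joined by an edge in $G$. If $a\to v$ is such an edge, choose an unshielded collider $a\to v\leftarrow b$. Lemma 1(b) with $S=\{a,b\}$ excludes $v\to a$ from $G'$. Thus $G'[D]$ is a subgraph of $G[D]$, and no vertex of $D$ lies on a cycle of $G'$. All adjacencies within $D$ are then real in $G'$ too, so $G'[D]=G[D]$.

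*Families within $K$.* The set $A=\mathrm{An}(I)$ and the graph $M(I)$ are now the same in $G$ and $G'$. In both graphs $A\cup K$ is closed under taking parents. By Lemma 1(a) they have the same moral graph $H=M(A\cup K)$. In either graph:

- the neighbours in $H$ of an input, within $K$, form the union of the sets $\mathrm{fa}(j)\cap K$ over its children $j\in K$;
- a tested pair is linked in $H$ exactly when it has a common child in $K$.

So in $G'$ the $|K|$ markers have nonempty, pairwise disjoint sets of children in $K$. Each $p_j$ therefore has exactly one child $\pi(j)$ there, and $\pi$ is a permutation. Comparing the neighbours of $p_j$ gives
$$\mathrm{fa}_{G'}(\pi(j))\cap K=F_j .$$
Since $j\in F_j$, we may give each $j$ the family of $\pi(j)$. This stays in the orbit of $G'$ by Lemma 3, and preserves $H$. The new graph agrees with $G$ inside $K$ and satisfies (R1). The two observations above give (R2) and (R3). Do this for every $K$. ∎

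### 5.3 PROOF OF THE UNIVERSALITY THEOREM

By the Rewiring Theorem it suffices to construct marked graphs $G(x)$ whose rewirings are exactly the graphs $G(y)$ with the same circuit outputs. The values of the wires will be visible in the sets $\tau(a)$. These sets can be read from the multiset of families, which gives part 2.

**Definition:** Attaching a Clique

Let $U$ be a set of sources. Let $\mathcal W$ be a collection of at least two subsets of $U$, each of size at least two. To *attach a clique $K$ using $\mathcal W$*, add:

- one vertex for each member of $\mathcal W$, with that member as its parent set;
- a vertex $z$ whose parents are these new vertices;
- a complete directed graph $K$, with edges from $z$ to all of $K$;
- edges from each $a\in U$ to a specified nonempty set $\sigma(a)\subseteq K$.

The tested pairs are the pairs $\{z,a\}$ with $a\in U$, and the pairs of sources contained in no member of $\mathcal W$. If $U$ contains markers, the graph is marked. In that case (R3) forces $\tau(z)=K$, and (R2) says only that each $\tau(a)$ is nonempty. Several cliques may be attached to the same $U$ without affecting one another's tested pairs.

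**Construction (I).** We begin with one circuit and a clique $\{1,2,3\}$. Each source has one child in the clique, called its *colour*. The construction is a solution-preserving reduction to 3-colouring of a familiar kind (see Barbanchon 2004), here checked for sets of colours. The sources are:

- a set $P$ consisting of markers $p_i$ and further sources $q_i$, both of colour $i$, for $i=1,2,3$;
- for each wire $v$ and ordered pair $i\ne j$, a source $v^{ij}$, of colour $i$ if $v$ carries 0 and colour $j$ if $v$ carries 1;
- for each gate $o=\mathrm{NAND}(u,v)$, a source $g$, of colour 2 if $u=0$, colour 3 if $(u,v)=(1,0)$, and colour 1 if $(u,v)=(1,1)$.

The tested pairs of sources are to be:

1. all pairs within $P$;
2. $v^{ij}$ with each of $p_k$, $v^{ji}$ and $v^{ki}$, whenever $\{i,j,k\}=\{1,2,3\}$;
3. the source $g$ of a gate with each of $u^{12},u^{32},v^{13},o^{21},o^{31}$;
4. $o^{12}$ with $p_1$, for each output wire $o$ of the circuit.

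For every argument of the circuit, the pairs in 2 and 3 receive different colours. Hence every argument with the same output gives a rewiring.

Conversely, let $\tau$ be a rewiring. By 1, $\tau(q_i)=\{i\}$. By 2, the sets $\tau(v^{ij})$ and $\tau(v^{ji})$ are $\{i\}$ and $\{j\}$ in some order. Each unordered pair of colours thus assigns a value to $v$. If $\{i,j\}$ assigns 0, then $\tau(v^{ij})=\{i\}$, which forces $\tau(v^{ki})=\{k\}$. So $\{k,i\}$ assigns 0 as well. By symmetry the three values agree.

At a gate, the tests against $u^{12},u^{32},v^{13}$ leave $g$ only the colour listed above. The tests against $o^{21},o^{31}$ then force $o=0$ if that colour is 1, and $o=1$ otherwise. So the values form a computation of the circuit, and by 4 its output is unchanged.

There are at most $7s$ sources outside $P$. Pad their number to $7s$ with sources of colour 3, each tested against $p_1$ and $p_2$.

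Now arrange the $t^2$ circuits in $t$ rows of length $t$, and put
$$U=P\cup\bigl(\{0,\dots,t-1\}\times\{1,\dots,7s\}\bigr).$$
Attach one three-vertex clique to $U$ for each row. In that clique, circuit number $h$ of the row uses $P$ and the sources $(h,i)$. Sources with different $h$ are not to be tested against each other.

For each row we need a small collection $\mathcal W$ that covers exactly the pairs which are not to be tested. Take the following sets.

- For each $i,j\le 7s$ and each of the $\lceil\log_2t\rceil$ binary positions, take the set containing $(h,i)$ for all $h$ with a 0 in that position, and $(h,j)$ for all $h$ with a 1.
- For each pair $e\subseteq P\cup\{1,\dots,7s\}$ not contained in $P$, let $e_h$ be its copy in circuit $h$. Take the union of those $e_h$ that are not to be tested, if there are any.

The first sets cover all pairs from different circuits, and the second cover the remaining untested pairs. No set contains a pair that is to be tested. There are $O(s^2\log2t)$ sets per row, and at least two, because $q_1$ and $q_2$ occur in different sets. Thus $n=O(ts^2\log 2t)$. The cliques are rewired independently, which proves part 1.

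If $T=1$, the clique has three distinct families, each containing the whole clique. An orbit consists of their six arrangements.

**Construction (II).** Regard the circuits as a single circuit. Copy wires by double negation so that each feeds at most two gates. The size remains $O(Ts)$. Express each gate by the clauses
$$(u\vee o),\qquad(v\vee o),\qquad(\neg u\vee\neg v\vee\neg o).$$
Each wire occurs in at most nine clauses.

There is one feedback component. It is a ring of two-vertex blocks $B_i$, indexed modulo $3L$, with $F_j=B_{i-1}\cup B_i$ for $j\in B_i$. The $L$ blocks with index divisible by 3 are *active*, and $L$ is the number of active blocks used below.

Suppose an input has ring children only in active blocks. The union in (R2) then contains $B_{i-1}\cup B_i$ only for those blocks, and each of them is needed to cover it. Every rewiring therefore gives this input children in exactly the same blocks.

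Give each wire $v$ an active block $\{v_0,v_1\}$, and let $e(v)$ be its value. There are two kinds of source.

- The *fixed* sources are a marker for each ring vertex, and a source $f_\kappa$ for each clause $\kappa$. The latter has the child $v_1$ for each literal $v$ of $\kappa$, and the child $v_0$ for each literal $\neg v$.
- The *moving* sources are $a_v\to v_{e(v)}$ and $\bar a_v\to v_{1-e(v)}$ for each wire, and a source $g_\kappa$ for each clause. The latter has the child $v_{e(v)}$ for each wire $v$ in $\kappa$.

Whenever a fixed and a moving source have children in a common block, add a vertex $w$ with these two parents. Make two exceptions: the pairs $\{f_\kappa,g_\kappa\}$, and, for each output wire $o$, the pair formed by $a_o$ and the marker of $o_1$. Give each $w$ an active block of its own and one child in it.

The graph is marked, has bounded degree, and has $O(Ts)$ vertices. Two inputs are tested unless both lie in the family of some $w$.

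Consider a rewiring. Each $w$ and each $f_\kappa$ is tested against the markers of its blocks, so it keeps its children. The sources $a_v,\bar a_v$ must take different vertices of their block, which defines a value for $v$. Being tested against both, $g_\kappa$ has the same child as $a_v$ in that block whenever $v$ occurs in $\kappa$. The requirement that $g_\kappa$ and $f_\kappa$ share a child says that $\kappa$ is satisfied. The second exception preserves the outputs.

Conversely, take any argument with the same outputs. It changes the graph by exchanging $v_0$ and $v_1$, in some blocks, as children of all moving sources at once. This can affect (R3) only for a fixed and a moving source sharing a block. Such a pair is tested only in the two exceptional cases, where (R3) holds. So we obtain a rewiring. ∎

### 5.4 PROOF OF THE NORMAL FORM THEOREM

Hemaspaandra *et al.* (1996) proved that nondeterministically selecting a *unique* satisfying assignment collapses the hierarchy. Their method offers the selector a choice between two formulas. We offer many choices at once, and use a hybrid argument followed by the minimax theorem. A similar use of minimax appears in Drucker (2012).

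Suppose the conclusion fails for $\mathcal R,\varepsilon,c$. We show that coNP ⊆ NP/poly. Among formulas of at most $m$ bits, let $Y_m$ be those with exactly one satisfying assignment, and $N_m$ those with none.

*Lists of choices.* For a pair $(\varphi_0,\varphi_1)$ of formulas of at most $m$ bits, form a circuit on $(b,u)\in\{0,1\}\times\{0,1\}^m$. It outputs 1 exactly when $u$ is a satisfying assignment of $\varphi_b$ padded with zeros. Its size $s$ is polynomial in $m$.

Put $t=m^a$ and $T=t^2$. To a list $\Lambda$ of $T$ pairs apply construction (I) if $\alpha=2$, and (II) if $\alpha=1$. By the bounds on $n$, a large enough constant $a$ gives $T\ge n^{\alpha-\varepsilon}$ for all large $m$. Also $t\le n\le\mathrm{poly}(m)$. Choose an inverse polynomial $\delta=\delta(m)$ with $\delta\le n^{-c}$ for every list.

Say that $\Lambda$ *admits* $b\in\{0,1\}^T$ if there is $x=((b_i,u_i))_{i\le T}$, with all outputs 1, such that $\mathcal R$ meets the orbit of $G(x)$. This is an NP predicate of $(\Lambda,b)$, by Lemma 3. For large $m$, the Universality Theorem gives two facts.

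(A) Suppose all $2T$ formulas lie in $Y_m$. Then the class with all outputs 1 has $2^T$ orbits, one for each $b$. By our supposition, $\Lambda$ admits at most a fraction $1-\delta$ of the strings $b$.

(B) Suppose that in each pair $i$ the formula at position $b_i$ lies in $Y_m$, and the other lies in $N_m$. Then the class is a single orbit. Since $\mathcal R$ must meet it, $\Lambda$ admits $b$.

*A test for given distributions.* Let $\mu$ and $\nu$ be any distributions on $Y_m$ and $N_m$. For $0\le j\le T$, choose $b$ uniformly and fill the list by independent draws as follows. Position $b_i$ of pair $i$ is drawn from $\mu$. The other position is drawn from $\nu$ if $i\le j$, and from $\mu$ otherwise. Let $h_j$ be the probability that the list admits $b$.

For $j=0$ the list is independent of $b$, so (A) gives $h_0\le1-\delta$. Fact (B) gives $h_T=1$. Hence for some $j$,
$$h_j-h_{j-1}\ge\gamma:=\delta/T.$$
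These two experiments differ in just one position of the list.

A *test* $\theta$ consists of a string $b$ and a list with one blank position. Put $\theta(\varphi)=1$ if filling the blank with $\varphi$ gives a list that admits $b$, and $\theta(\varphi)=0$ otherwise. Averaging over $b$ and the other $2T-1$ formulas gives a test with
$$\mathbb E_{\psi\sim\nu}\,\theta(\psi)-\mathbb E_{\varphi\sim\mu}\,\theta(\varphi)\ge\gamma .$$

*Tests for all formulas.* Consider the finite zero-sum game in which one player chooses $(\varphi,\psi)\in Y_m\times N_m$, and the other chooses $\theta$ and receives $\theta(\psi)-\theta(\varphi)$. The payoff against a mixed strategy of the first player depends only on its two marginals. The value of the game is therefore at least $\gamma$.

By the minimax theorem there are a distribution on tests and a number $\beta$ such that each member of $N_m$ is accepted with probability at least $\beta+\gamma/2$, and each member of $Y_m$ with probability at most $\beta-\gamma/2$. By Hoeffding's inequality and a union bound, some sample of $O(m/\gamma^2)$ tests estimates all these probabilities to within $\gamma/4$.

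Take this sample, and the corresponding integer threshold, as advice. The statement "at least a fraction $\beta$ of the tests accept" is verified by guessing certificates for that many tests. We obtain an NP/poly predicate that holds on $N_m$ and fails on $Y_m$.

*Removing uniqueness.* Valiant and Vazirani (1986) give a randomized polynomial-time map with two properties. It sends unsatisfiable formulas to unsatisfiable formulas. It sends each satisfiable formula to a uniquely satisfiable one with inverse polynomial probability.

By a union bound, for each length we can fix polynomially many random strings such that every satisfiable formula of that length has a uniquely satisfiable image under one of them. Add these strings to the advice, and let $m$ bound the lengths of the images. A formula is unsatisfiable exactly when our predicate holds for all its images. Hence coNP ⊆ NP/poly. ∎

### 5.5 PROOFS OF THE COROLLARIES AND THE GAP THEOREM

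*Corollary 1.* Clearly (a) implies (b). Richardson's classification algorithm is a polynomial-time function whose values agree exactly on equivalent graphs, so (c) implies (a).

Assume (b). Given $f$ and $x$, build a circuit, depending only on $f$ and $|x|$, that computes a fixed-length encoding of $f$ on strings of that length. Apply construction (I) with $T=1$. Compute the canonical form of $G(x)$, and recover $y$ from it by part 2. Then $y$ is equivalent to $x$ and depends only on the class of $x$. ∎

*Corollary 2.* The problem is in NP: guess an equivalent graph with different families. Given a formula $\varphi$, take a circuit that accepts $(b,u)$ exactly when $(b,u)$ is all zeros, or $b=1$ and $u$ satisfies $\varphi$. In construction (I), the class of $G(0,0)$ has a second orbit exactly when $\varphi$ is satisfiable.

If neighbours could be listed as described, apply the procedure to the six members of the first orbit. A second orbit exists exactly when some listed graph lies outside the first. This decides satisfiability in polynomial time. ∎

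*Gap Theorem.* Take sources $p_i,q_i$ for $i\in\mathbb Z_k$, and two further sets $A,B$ of $k$ sources each. Attach the clique $K=\mathbb Z_k$. The child of $p_i$ and of $q_i$ in $K$ is $i$, and each member of $A\cup B$ points to all even vertices. Let $\mathcal W$ consist of the $4k+1$ sets
$$A\cup B,\qquad A\cup\{q_i\},\qquad B\cup\{p_i\},\qquad\{p_i,q_i\},\qquad\{p_{i+1},q_i\}.$$
There are $9k+2$ vertices, and the $p_i$ are markers. The tested pairs of sources are:

- any two $p$'s, and any two $q$'s;
- a member of $A$ with any $p_i$, and a member of $B$ with any $q_i$;
- $q_i$ with $p_j$, for $j\notin\{i,i+1\}$.

In a rewiring, the members of $A$ keep their children. The $k$ sets $\tau(q_i)\subseteq\{i,i+1\}$ are nonempty and disjoint. Hence $\tau(q_i)=\{i+e\}$ for all $i$, with a single $e\in\{0,1\}$. Each member of $B$ must then point to exactly the vertices of parity $e$. Both values of $e$ give rewirings, so there are exactly two orbits.

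For $e=0$, the family of each vertex of $K$ meets $A\cup B$ in all of it or in nothing. For $e=1$, it meets $A\cup B$ in exactly $A$ or exactly $B$. Reversals only permute these families. So graphs from different orbits differ in at least $k$ edges into each of the $k$ vertices of $K$. ∎

### 5.6 PROOF OF THE TWO-VERTEX THEOREM

*Step A preserves equivalence.* If the inputs $I$ of $K=\{x,y\}$ are pairwise linked in $M(K)$, then $I\cup K$ is a clique there. By Lemma 2 we may make every input a parent of both $x$ and $y$. By Lemma 4 we may then delete $y\to x$. Each opening removes a feedback component and creates none.

From now on let $G\sim G'$ be two graphs that have passed through step A.

*They have the same feedback components and inputs.* Let $K=\{x,y\}$ be a feedback component of $G$, with inputs $I$. Choose $a,b\in I$ not linked in $M_G(K)$. Both $x$ and $y$ are adjacent to every input. Apply Lemma 1(b) with $S$ equal to $I$, to $\{a,b,x\}$ and to $\{a,b,y\}$. In $G'$ this gives
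$$x,y\notin\mathrm{An}(I),\qquad y\in\mathrm{An}(\{a,b,x\}),\qquad x\in\mathrm{An}(\{a,b,y\}).$$
So $x$ and $y$ are ancestors of each other in $G'$. Since its components have at most two vertices, $K$ is one of them.

Let $p\in I$. In $G'$, the adjacent vertices $p,x$ lie in the family of some $v\in\mathrm{An}(\{p,x\})$. Now $v$ is $x$ or a child of $x$, and $x$ is not an ancestor of $p$. So $v$ is an ancestor of $x$, and $v\in K$. Thus $p$ is an input of $K$ in $G'$. Symmetry gives the claim.

*They give the same $\Delta^*$.* The graph $\Delta$ is acyclic, as one sees by ordering the components of $G$ topologically. A virtual adjacency of $G$ joins a vertex of a feedback component to one of the component's inputs. So the skeleton of $\Delta$ is the adjacency relation of $G$.

Let $a,b$ be nonadjacent, and let $v$ be adjacent to both. We claim that $a\to v\leftarrow b$ in $\Delta$ exactly when $v\notin\mathrm{An}_G(\{a,b\})$. Every edge of $\Delta$ leads from an ancestor to a descendant in $G$, which gives one direction. For the other, suppose $a\to v\leftarrow b$ in $\Delta$ and $v$ is an ancestor of, say, $a$ in $G$. Then $\{a,v\}$ is a component and $b$ is an input of it. This makes $b$ adjacent to $a$, a contradiction.

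By Lemma 1, the DAGs formed from $G$ and $G'$ therefore have the same skeleton and unshielded colliders. They also have the same parents at every vertex of a feedback component. Step C thus runs on the same partially directed graph in both cases. An extension exists, namely $\Delta$, so the step succeeds and returns the same $\Delta^*\sim\Delta$.

*Step D preserves equivalence.* By Chickering's theorem, $\Delta^*$ is reached from $\Delta$ by reversing covered edges whose ends lie outside the feedback components. Such vertices have the same parents in $G$ as in $\Delta$. The same reversals can therefore be made in $G$, and Lemma 4 applies to each.

The feedback components and their inputs are unchanged. Indeed, for each component $\{x,y\}$ the parents of $y$ in $\Delta^*$ are $\mathrm{fa}(x)$. So $\Delta^*$ has a topological order in which each $y$ directly follows its $x$. After step D, the only backward edges in this order are the edges $y\to x$.

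*Step E is canonical and efficient.* By Lemma 1(a) with $S=I$ and $S=I\cup K$, the class determines which pairs are tested and which of these have a common child in $K$.

For each input $a$, let Boolean variables $X_a,Y_a$ say that $a\to x$ and $a\to y$. Require $X_a\vee Y_a$. Given this, a tested pair $a,b$ has no common child in $K$ exactly when
$$(\neg X_a\vee\neg X_b)\wedge(\neg Y_a\vee\neg Y_b),$$
and has one exactly when
$$(X_a\vee Y_b)\wedge(Y_a\vee X_b).$$
The resulting 2-SAT instance is satisfied by the current graph. Its lexicographically first solution is found in polynomial time by fixing one variable at a time. Any solution leaves the inputs and $M(K)$ unchanged, so Lemma 2 applies.

The output is therefore equivalent to the input and has components of at most two vertices. Every parent set in it depends only on the class. ∎
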